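\documentclass[10pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill$\Box$\par\medskip}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ZZ{{\mathbb Z}}
\def\TT{{\mathbb T}}
\def\G{{\mathcal G}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\u{{\bf u}}
\def\j{{\bf j}}
\def\xh{\widehat{\bf x}}

\begin{document}
\title{A short proof of the Chui--Mhaskar theorem on locating point-masses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by the counting of stars and living cells, Chui and Mhaskar showed how to count, locate and weigh finitely many point-masses in $\RR^q$ from Hermite moments of order less than $n^2$, when $n$ is large and the filtered noise is uniformly small compared with the weakest mass. The objective of this paper is to give a short proof of their theorem in every dimension, using only the Mehler formula and Fourier inversion. Their explicit error bound for the weights contains a term of order $n^{-q-1}$. We obtain $n^{-6}$ in its place. This implies their bound for $q\le 4$; for $q\ge 5$ we show that their formula fails as printed, because the exponent $6$ is sharp.
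\end{abstract}

\section{Introduction}\label{intsect}

A star seen through a telescope and a fluorescent marker inside a living cell have in common that each is far smaller than the instrument can resolve. In both cases the observer wants to know how many sources there are, where they lie, and how bright they are. The usual model is a measure
$$
\tau=\sum_{\ell=1}^L a_\ell\delta_{\x_\ell}
$$
on $\RR^q$, observed either directly or through its Fourier transform. Chui and Mhaskar \cite{cm} proposed to work with the Hermite moments of $\tau$, which serve equally well for both kinds of data. Following their earlier work on signal separation \cite{bspaper}, they apply a lowpass filter to the moments, threshold the output, and find the peak of each resulting cluster. Their main theorem \cite[Theorem~3.1]{cm} justifies this procedure for large filter order and small noise. It reappears, for Gaussian sums, in \cite[Theorem~2.1]{unified}.

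The objective of this paper is to give a simpler proof of that theorem. The difficulty lies in the kernel $\Phi_n$ of the filter, which must be controlled both far from the diagonal and near it. Decay away from the diagonal was established by Epperson \cite{epperson} for $q=1$ and by Dziuba\'nski \cite{dz} in general, and was refined by Petrushev and Xu \cite{px}. The more elementary route of \cite{mhaskar, cm} passes through two Tauberian theorems. Near the diagonal, \cite{cm} appeals in addition to the Christoffel--Darboux formula, bounds for Christoffel functions, the Askey--Wainger estimates, and a weighted Bernstein inequality.

We replace all of these by a single formula, which exhibits $\Phi_n$ as a superposition of complex Gaussians. Taking absolute values in it gives the decay, and dominated convergence gives the behavior near the diagonal. The device of writing a smooth multiplier as a Fourier integral of heat kernels at complex times is well known; see Duong, Ouhabaz and Sikora \cite{dos} and Coulhon, Kerkyacharian and Petrushev \cite[Section~3.1]{ckp}. The thresholding argument for part (a) of the theorem is that of \cite{bspaper, cm}. Our contribution is to use the same formula near the diagonal, where it yields one inequality, \eqref{peak}, from which the estimate for the weights follows in a few lines.

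One point in \cite{cm} needs correction. The error in the weights is bounded there by $5\epsilon$ for a small $\epsilon$, and the formula for $\epsilon$ given in the proof contains a term of order $n^{-q-1}$. We prove the theorem with a term of order $n^{-6}$ instead. This is stronger for $q\le 4$, and for $q\ge5$ the printed formula is false. All our references to \cite{cm} are to the arXiv version.

The paper is organized as follows. Section~\ref{problemsect} sets up the problem, and Section~\ref{mainsect} states the theorem. In Section~\ref{backsect} we recall the Mehler formula and prove one lemma, from which the theorem is deduced in Section~\ref{pfsect}. The last two sections are not needed for the proof. Section~\ref{sharpsect} shows that the exponent $6$ is sharp, and Section~\ref{remarksect} shows that the choice of the constant $\alpha$ in the theorem is immaterial.

\section{Problem statement}\label{problemsect}

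Fix an integer $q\ge1$. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and sup norms. The orthonormal Hermite functions on $\RR$ and $\RR^q$ are
$$
\psi_j(x)=\frac{(-1)^j}{\pi^{1/4}\sqrt{2^j j!}}\,e^{x^2/2}\frac{d^j}{dx^j}e^{-x^2},
\qquad
\psi_\j(\x)=\prod_{k=1}^q\psi_{j_k}(x_k),\quad \j\in\ZZ_+^q .
$$
They are eigenfunctions of the Fourier transform. Hence the Hermite moments of $\tau$ and those of the exponential sum $\sum_\ell a_\ell e^{-i\u\cdot\x_\ell}$ agree up to known factors.

Let $\x_1,\dots,\x_L\in\RR^q$ be distinct, and let $a_1,\dots,a_L$ be nonzero complex numbers. The problem is to find $L$, and to estimate the $\x_\ell$ and $a_\ell$, from finitely many of the perturbed moments
\begin{equation}\label{data}
\tilde\tau(\j)=\sum_{\ell=1}^L a_\ell\psi_\j(\x_\ell)+\epsilon_\j .
\end{equation}

\section{Main results}\label{mainsect}

Fix an infinitely differentiable, non-increasing function $H:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$.

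\begin{definition}[\cite{cm}]
For $n\ge1$, the \textbf{point-mass isolation operator} and its kernel are
$$
\mathcal T_n(\{y_\j\};\x)=n^{-q}\sum_{\j\in\ZZ_+^q}H\Big(\frac{\sqrt{|\j|_1}}{n}\Big)y_\j\psi_\j(\x),
\qquad
\Phi_n(\x,\y)=n^{-q}\sum_{\j\in\ZZ_+^q}H\Big(\frac{\sqrt{|\j|_1}}{n}\Big)\psi_\j(\x)\psi_\j(\y).
$$
\end{definition}

Applied to the data \eqref{data}, the operator produces a function of the form
$$
\TT_n(\x)=\sum_{\ell=1}^L a_\ell\Phi_n(\x,\x_\ell)+E_n(\x),
$$
and we allow $E_n:\RR^q\to\CC$ to be arbitrary. Put
$$
M=\sum_{\ell}|a_\ell|,\qquad \mu=\min_\ell|a_\ell|,\qquad \eta=\min_{j\ne \ell}|\x_j-\x_\ell|,\qquad B=\max_\ell|\x_\ell|_\infty,
$$
with $\eta=\infty$ if $L=1$. Fix an integer $S>q$, and let $A_1$, $A_3$, $\alpha$ be constants as in Lemma~\ref{kernlemma}. Let $A_2$ be any number with
\begin{equation}\label{A0def}
0<A_2\le A_0:=\frac{1}{(2\pi)^{q/2}\,\Gamma(q/2)}\int_0^\infty t^{q/2-1}H(\sqrt t)\,dt,
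\end{equation}
and set
$$
\gamma=\max\Big(1,\Big(\frac{8A_1M}{A_2\mu}\Big)^{1/S}\Big).
$$
In \cite{cm}, $A_2$ is a lower bound for $\Phi_n$ on the diagonal. By Lemma~\ref{kernlemma}(b), every such bound satisfies \eqref{A0def}.

\begin{theorem}\label{maintheo}
For $n\ge1$, let $\G_n=\{\x\in\RR^q: |\TT_n(\x)|\ge A_2\mu/2\}$, and suppose that
\begin{equation}\label{noise}
|E_n(\x)|\le A_2\mu/8,\qquad \x\in\RR^q,\ n\ge1 .
\end{equation}
Then the following hold for all sufficiently large $n$.
\begin{enumerate}
\item[{\rm (a)}] The set $\G_n$ has a partition $\G_{n,1},\dots,\G_{n,L}$ such that, for all $\ell$ and all $j\ne\ell$,
$$
{\rm (i)}\ \ \x_\ell\in\G_{n,\ell},\qquad
{\rm (ii)}\ \ \mathsf{diam}(\G_{n,\ell})\le 2\gamma/n\le\eta/2,\qquad
{\rm (iii)}\ \ \mathsf{dist}(\G_{n,\ell},\G_{n,j})\ge\eta/2 .
$$
\item[{\rm (b)}] Let $N\ge\max(1,2\gamma/\alpha)\,n$, let $1\le\ell\le L$, and let $\xh=\xh_{N,n,\ell}$ maximize $|\TT_n|$ on $\G_{N,\ell}$. Then
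\begin{equation}\label{location}
|\xh-\x_\ell|\le2\gamma/N\le\alpha/n
\end{equation}
and
\begin{equation}\label{weight}
|\TT_n(\xh)-a_\ell\Phi_n(\xh,\xh)|\le5\epsilon,
\end{equation}
where
\begin{equation}\label{epsdef}
\epsilon:=\max\big(|E_n(\x_\ell)|,|E_n(\xh)|\big)+\frac{2^SA_1M}{(n\eta)^S}+\frac{A_3M(1+B)^2}{n^6}\le\frac{A_2\mu}{4}.
\end{equation}
\end{enumerate}
\end{theorem}

The maximum in (b) is attained when $E_n$ and $E_N$ are continuous. In any case, the proof applies to every $\xh\in\G_{N,\ell}$ with $|\TT_n(\xh)|\ge|\TT_n(\x_\ell)|$. If the $\epsilon_\j$ are the moments of a measure of total variation $V$, then $|E_n|\le A_1V$ by Lemma~\ref{kernlemma}(a), so \eqref{noise} holds as soon as $V\le A_2\mu/(8A_1)$.

The only difference from \cite[Theorem~3.1 and (5.9)]{cm} is the last term of $\epsilon$, which there reads $2MC_1\gamma\,n^{-q-1}$, with $C_1$ depending only on $H$, $q$, $S$. For $q\le4$ and large $n$ our term is the smaller one, whatever the value of $C_1>0$. The case $q\ge5$ is settled in Section~\ref{sharpsect}.

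\section{Background}\label{backsect}

Sub-Section~\ref{hermitesect} recalls the one fact about Hermite functions that we use, and Sub-Section~\ref{prelimsect} derives the properties of $\Phi_n$ from it.

\medskip
\noindent\textbf{Constant convention:}\\
\textit{The letter $c$ stands for a positive constant, which may change from one occurrence to the next. It depends only on $H$ and $q$, and in the proof of Lemma~\ref{kernlemma}{\rm (a)} also on $S$.}

\subsection{Hermite functions}\label{hermitesect}

Multiplying $q$ copies of the Mehler formula \cite[Formula~(6.1.13)]{aar}, and writing the exponent in terms of $\x\pm\y$, we have for $\x,\y\in\RR^q$ and $|r|<1$
\begin{equation}\label{mehler}
\sum_{\j\in\ZZ_+^q}r^{|\j|_1}\psi_\j(\x)\psi_\j(\y)
=\big(\pi(1-r^2)\big)^{-q/2}\exp\Big(-\frac{1+r}{1-r}\,\frac{|\x-\y|^2}{4}-\frac{1-r}{1+r}\,\frac{|\x+\y|^2}{4}\Big).
\end{equation}
The series converges absolutely, and both sides are analytic in $r$, so $r$ may be complex. All powers are principal values.

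\subsection{Preliminary results}\label{prelimsect}

\begin{lemma}\label{kernlemma}
\begin{enumerate}
\item[{\rm (a)}] For every $S>0$ there is $A_1=A_1(H,q,S)$ such that
$$
|\Phi_n(\x,\y)|\le\frac{A_1}{\max(1,(n|\x-\y|)^S)},\qquad \x,\y\in\RR^q,\ n\ge1 .
$$
\item[{\rm (b)}] For fixed $\y$, we have $\Phi_n(\x,\y)\to A_0$ as $n\to\infty$ and $n|\x-\y|\to0$.
\item[{\rm (c)}] There are $\alpha,A_3>0$, depending only on $H$ and $q$, such that if $n\ge(1+|\y|)/\alpha$ and $|\x-\y|\le\alpha/n$, then $\Phi_n(\x,\y)>0$ and
\begin{equation}\label{peak}
|\Phi_n(\x,\x)-\Phi_n(\x,\y)|\le2\big(\Phi_n(\y,\y)-\Phi_n(\x,\y)\big)+A_3(1+|\y|_\infty)^2n^{-6}.
\end{equation}
\end{enumerate}
\end{lemma}

\noindent\textsc{Proof.}
The function $e^tH(\sqrt t)$ equals $e^t$ for small $t\ge0$, so it extends to a real, smooth, compactly supported function on $\RR$. By Fourier inversion there is a Schwartz function $w$, with $w(-s)=\overline{w(s)}$, such that
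\begin{equation}\label{fourier}
H(\sqrt t)=\int_\RR w(s)e^{-zt}\,ds,\qquad t\ge0,\quad z:=1+is .
\end{equation}
Put $t=|\j|_1/n^2$ and sum by \eqref{mehler} with $r=e^{-z/n^2}$. The sum and the integral may be interchanged, since $|r|<1$ does not depend on $s$. With $\rho=n|\x-\y|$, the result is
\begin{equation}\label{rep}
\Phi_n(\x,\y)=F_n\Big(\frac{\rho^2}{4},\frac{|\x+\y|^2}{4n^2}\Big),
\qquad
F_n(u,v):=\int_\RR w(s)\,b\,e^{-\lambda u-v/\lambda}\,ds\quad(u,v\ge0),
\end{equation}
where
$$
b=\big(\pi n^2(1-r^2)\big)^{-q/2},\qquad \lambda=\frac{1+r}{n^2(1-r)} .
$$
The function $F_n$ is real, because $s\mapsto-s$ conjugates the integrand. From $n^2(1-|r|)\ge1/2$ and $n^2|1-r|\le|z|$ we get
\begin{equation}\label{bounds}
|b|\le1,\qquad|\lambda|\le4,\qquad
\operatorname{Re}\lambda=\frac{1-|r|^2}{n^2|1-r|^2}\ge\frac1{2|z|^2}.
\end{equation}
In particular, $\operatorname{Re}(1/\lambda)>0$ and $|1/\lambda|\le2|z|^2$.

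\smallskip
(a) By \eqref{rep} and \eqref{bounds}, and since $|z|\ge1$,
$$
|\Phi_n(\x,\y)|\le\int_\RR|w(s)|\,e^{-\rho^2/(8|z|^2)}\,ds\le\frac{c}{\max(1,\rho^S)}\int_\RR|w(s)|\,|z|^S\,ds .
$$

(b) By \eqref{bounds}, the integrand of $F_n$ and its first derivatives in $u$ and $v$ are dominated by $4|z|^2|w(s)|$. Hence $F_n$ is continuously differentiable, with $|\partial_vF_n|\le c$. Also, $b\to(2\pi z)^{-q/2}$ and $\lambda\to2/z$ as $n\to\infty$. Dominated convergence now shows that, as $(1/n,u,v)\to0$,
\begin{equation}\label{limits}
F_n\to m_0,\quad \partial_uF_n\to-2m_1,\quad \partial_vF_n\to-\tfrac12m_{-1},
\qquad m_k:=(2\pi)^{-q/2}\int_\RR w(s)z^{-q/2-k}\,ds .
\end{equation}
Integrating \eqref{fourier} against $t^{\beta-1}$ gives
\begin{equation}\label{gamma}
\Gamma(\beta)\int_\RR w(s)z^{-\beta}\,ds=\int_0^\infty t^{\beta-1}H(\sqrt t)\,dt>0,\qquad\beta>0 .
\end{equation}
Thus $m_0=A_0>0$ and $m_1>0$, and (b) follows from \eqref{rep}.

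\smallskip
(c) By \eqref{limits}, we may choose $\alpha\in(0,1]$ so that $F_n>0$ and $\partial_uF_n\le-m_1$ whenever $1/n,u,v\le\alpha$. Let $n\ge(1+|\y|)/\alpha$ and $\rho\le\alpha$. Then $\Phi_n(\x,\y)>0$, and with $v_0=|\y|^2/n^2$,
$$
D:=F_n(0,v_0)-F_n(\rho^2/4,v_0)\ge m_1\rho^2/4 .
$$
The numbers $|\x|^2/n^2$ and $|\x+\y|^2/(4n^2)$ lie within $2(1+|\y|)\rho n^{-3}$ of $v_0$, and $|\partial_vF_n|\le c$. So by \eqref{rep}, both
$$
X:=\Phi_n(\x,\x)-\Phi_n(\x,\y)\qquad\mbox{and}\qquad Y:=\Phi_n(\y,\y)-\Phi_n(\x,\y)
$$
lie within $\Delta:=c(1+|\y|_\infty)\rho n^{-3}$ of $D$. Therefore
$$
|X|-2Y\le3\Delta-D\le c(1+|\y|_\infty)n^{-3}\rho-m_1\rho^2/4\le A_3(1+|\y|_\infty)^2n^{-6},
$$
where the last step maximizes a quadratic in $\rho$.\qed

\section{Proof of Theorem~\ref{maintheo}}\label{pfsect}

\noindent\textsc{Proof of Theorem~\ref{maintheo}}(a).
By Lemma~\ref{kernlemma}(b), for all large $n$ we have $\Phi_n(\x_\ell,\x_\ell)\ge3A_2/4$ for every $\ell$, and also $\gamma/n\le\eta/4$. Let $I_\ell$ be the closed ball of radius $\gamma/n$ about $\x_\ell$, and put $\G_{n,\ell}=\G_n\cap I_\ell$. Then (ii) and (iii) hold.

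If $J\subseteq\{1,\dots,L\}$ and $\x\notin\bigcup_{j\in J}I_j$, then Lemma~\ref{kernlemma}(a) and \eqref{noise} give
$$
\Big|\sum_{j\in J}a_j\Phi_n(\x,\x_j)+E_n(\x)\Big|\le\frac{A_1M}{\gamma^S}+\frac{A_2\mu}8\le\frac{A_2\mu}4 .
$$
Taking $J=\{1,\dots,L\}$ shows that the balls cover $\G_n$. Taking $J=\{j:j\ne\ell\}$ and $\x=\x_\ell$ gives $|\TT_n(\x_\ell)|\ge3A_2\mu/4-A_2\mu/4=A_2\mu/2$, which is (i).\qed

\noindent\textsc{Proof of Theorem~\ref{maintheo}}(b).
Write $a=a_\ell$ and $\y=\x_\ell$. Part (a), with $N$ in place of $n$, gives \eqref{location}. It also shows that $\xh$ and $\y$ are at distance at least $\eta/2$ from every other $\x_j$. Let $\delta$ be the sum of the first two terms of $\epsilon$ in \eqref{epsdef}. By Lemma~\ref{kernlemma}(a),
\begin{equation}\label{local}
|\TT_n(\x)-a\Phi_n(\x,\y)|\le\delta,\qquad\x\in\{\xh,\y\}.
\end{equation}
For large $n$, Lemma~\ref{kernlemma}(c) applies to $\xh$ and $\y$. Since $|\TT_n(\xh)|\ge|\TT_n(\y)|$ and $\Phi_n(\xh,\y)>0$, it follows from \eqref{local} that
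$$
|a|\big(\Phi_n(\y,\y)-\Phi_n(\xh,\y)\big)\le2\delta .
$$
Hence, by \eqref{local} and \eqref{peak},
$$
|\TT_n(\xh)-a\Phi_n(\xh,\xh)|\le\delta+|a|\,|\Phi_n(\xh,\xh)-\Phi_n(\xh,\y)|\le5\delta+A_3M(1+B)^2n^{-6}\le5\epsilon .
$$
Finally, $\epsilon\le A_2\mu/8+o(1)$ by \eqref{noise}, so $\epsilon\le A_2\mu/4$ for large $n$.\qed

\section{Sharpness of the error bound}\label{sharpsect}

The term $n^{-6}$ appears because the peak of $\Phi_n(\cdot,\y)$ is not exactly at $\y$.

\begin{prop}\label{sharp}
In Theorem~\ref{maintheo}, let $E_n\equiv0$ for all $n$, and let $N=\lceil\max(1,2\gamma/\alpha)n\rceil$. Then
$$
\liminf_{n\to\infty}\,n^6\,|\TT_n(\xh)-a_\ell\Phi_n(\xh,\xh)|\ge c\,|a_\ell|\,|\x_\ell|^2 .
$$
\end{prop}

\noindent\textsc{Proof.}
Differentiating \eqref{fourier} in $t$ and arguing as for \eqref{gamma}, we find
$$
(2\pi)^{q/2}\,\Gamma(q/2)\,m_{-1}=-\int_0^\infty t^{q/2-1}\frac{d}{dt}H(\sqrt t)\,dt>0 .
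$$
Put $\y=\x_\ell$, $\theta=m_{-1}/(4m_1)$ and $\x^*=(1-2\theta n^{-4})\y$. By \eqref{rep},
$$
\Phi_n(\x^*,\y)=F_n\big(\theta^2|\y|^2n^{-6},\,(1-\theta n^{-4})^2|\y|^2n^{-2}\big),
$$
so \eqref{limits} and the mean value theorem give
\begin{equation}\label{shift}
n^6\big(\Phi_n(\x^*,\y)-\Phi_n(\y,\y)\big)\to(m_{-1}\theta-2m_1\theta^2)|\y|^2=\frac{m_{-1}^2}{8m_1}|\y|^2 .
\end{equation}
Since $N|\x^*-\y|\to0$, Lemma~\ref{kernlemma}(a),(b) show that $\TT_N(\x^*)\to a_\ell A_0$. Thus $\x^*\in\G_{N,\ell}$ for large $n$, and so $|\TT_n(\xh)|\ge|\TT_n(\x^*)|$. By Lemma~\ref{kernlemma}(a) with $S=7$, we have $\TT_n=a_\ell\Phi_n(\cdot,\y)+O(n^{-7})$ on $\G_{N,\ell}$. As $\Phi_n(\xh,\y)>0$, it follows that $\Phi_n(\xh,\y)\ge\Phi_n(\x^*,\y)-O(n^{-7})$. Finally, $H\ge0$ implies $2\Phi_n(\xh,\y)\le\Phi_n(\xh,\xh)+\Phi_n(\y,\y)$, whence
$$
\Phi_n(\xh,\xh)-\Phi_n(\xh,\y)\ge\Phi_n(\xh,\y)-\Phi_n(\y,\y)\ge\Phi_n(\x^*,\y)-\Phi_n(\y,\y)-O(n^{-7}).
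$$
Together with \eqref{shift} and $\TT_n(\xh)=a_\ell\Phi_n(\xh,\y)+O(n^{-7})$, this proves the proposition.\qed

Without noise, the $\epsilon$ of \cite[(5.9)]{cm} is $O(n^{-q-1})$. For $q\ge6$, therefore, \eqref{weight} fails with that $\epsilon$ whenever $\x_\ell\ne0$, whatever the value of $C_1$. For $q=5$, it holds if $C_1$ is allowed to be $A_3(1+B)^2$, but fails for any $C_1$ independent of the points: take $L=2$, $a_1=a_2=1$ and $\x_2=-\x_1$ with $|\x_1|$ large. Note also that \eqref{shift} contradicts, in every dimension, the inequality $\Phi_n(\x,\y)\le\Phi_n(\y,\y)$ asserted in \cite[Lemma~4.1(d)]{cm}. Inequality \eqref{peak} takes over its role.

\section{Final remarks}\label{remarksect}

As in \cite{cm}, the constant $\alpha$ in Theorem~\ref{maintheo} comes from the kernel lemma. In fact the theorem holds with any positive number in its place, so that one may even take $N=n$.

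To see this, keep $\alpha$ as in Lemma~\ref{kernlemma}(c), and let $N\ge n$ be arbitrary. Then $\rho=n|\xh-\y|\le\gamma N^{-1}n\le\gamma$, and only the range $\alpha\le\rho\le\gamma$ remains to be treated. Uniformly in this range, dominated convergence in \eqref{rep} gives $\Phi_n(\xh,\xh)=A_0+o(1)$ and $\Phi_n(\xh,\y)=\phi(\rho)+o(1)$, where
$$
\phi(\rho)=\int_\RR w(s)(2\pi z)^{-q/2}e^{-\rho^2/(2z)}\,ds=(2\pi)^{-q}\int_{\RR^q}H\big(|\xi|/\sqrt2\big)\cos(\rho\xi_1)\,d\xi .
$$
The second equality follows from \eqref{fourier} and the Fourier transform of the Gaussian. Thus $\phi(0)=A_0$, and $A_0-\phi$ has a positive minimum on $[\alpha,\gamma]$. Since $H$ is non-increasing and $\sin t\ge-t/\pi$ for $t\ge0$, integration by parts in $\xi_1$ shows that $\phi\ge-A_0/\pi$.

On the other hand, \eqref{local} and \eqref{noise} give
$$
|\Phi_n(\xh,\y)|\ge\Phi_n(\y,\y)-2\delta/|a|\ge3A_0/4-o(1),
$$
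so $\Phi_n(\xh,\y)>0$ for large $n$. Moreover, with $\x=\xh$, the quantities $X$ and $Y$ of Section~\ref{backsect} both equal $A_0-\phi(\rho)+o(1)$, so $|X|\le2Y$ for large $n$. Both conclusions of Lemma~\ref{kernlemma}(c) therefore hold at $\xh$, and the proof in Section~\ref{pfsect} goes through unchanged.

\end{document}
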